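\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\conv}{\operatorname{conv}}

\title{Chasing Convex Bodies with Multiplicative Slack, and\\
Mixture-of-Experts Serving with Congestion and Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chasing convex bodies in $\ell_1^n$ has competitive ratio $\Omega(\sqrt n)$.
Bhattacharya, Buchbinder, Levin, and Saranurak showed that a multiplicative
slack of $1+\eps$ makes the ratio logarithmic for positive bodies, which are
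defined by packing and covering constraints.  We prove that positivity is
unnecessary.  For arbitrary closed convex subsets of $\R^n_{\geq0}$, a
deterministic algorithm stays within a factor $1+\eps$ of the current set in
every coordinate and has competitive ratio
\[
 \boxed{O(\eps^{-2}\log n)}.
\]
This is optimal for fixed $\eps$, and it assumes no bound on the range of the
coordinates.  It follows from a dimension-free theorem: for fixed $\eps$, the
ratio is $O(\sigma)$ when the covering side of each constraint has elasticity
of substitution at most $\sigma$.  In particular, covering constraints of
geometric programs can be chased together with linear packing constraints at a
constant ratio.

The same method determines the competitive ratio of Dynamic
Mixture-of-Experts Serving with shared links and routing, two features left out
of D'Ambrosio's constant-competitive theorem.  With budget $k$, the ratio is
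$\Theta(1)$ for fixed routes and every monotone norm of the delays,
$\Theta(\sqrt{\log k})$ when tokens may be rerouted freely, and
$\Theta(\log k)$ when changing the routing tables has a cost.  The serving
algorithms are deterministic and integral.  The lower bounds hold for
randomized algorithms.
\end{abstract}

\section{Introduction}

In Dynamic Mixture-of-Experts (MoE) Serving, an online algorithm divides $k$
replicas among $m$ experts.  In each round it pays the bottleneck latency
$\max_i r_i/(1+x_i)$ and the $\ell_1$ movement of its allocation $x$.  Huang,
Lou, and Xiao introduced the problem and gave a randomized
$O(\sqrt{\log k})$-competitive algorithm~\cite{HLX}.  D'Ambrosio obtained a
deterministic constant ratio~\cite{DA}.  His proof reduces the problem to
chasing positive bodies, for which Bhattacharya, Buchbinder, Levin, and
Saranurak proved the ratio $O(\eps^{-1}\log(d/\eps))$ when covering rows have
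support at most $d$~\cite{BBLS}.

That reduction needs a positive body, and it gives a constant only because the
bottleneck latency has $d=2$.  Both properties fail in a network.  A token
that crosses several layers and links accumulates a sum of delays, so the rows
become dense.  A routing table has variables that appear on the demand side of
a capacity constraint, so the body is no longer positive.  The second
obstruction is common outside serving as well.  Flow conservation and
constraints such as $x_{ij}\leq y_j$ are neither packing nor covering.

We remove both restrictions.  Every linear inequality on the nonnegative
orthant can be written as $P(y)\leq C(y)$, where $P$ and $C$ are affine with
nonnegative coefficients.  We allow the algorithm the slack
$P(x)\leq(1+\eps)C(x)$, and we also allow $C$ to be nonlinear.  The competitive
ratio is then governed by how easily one coordinate can replace another inside
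$C$.  A linear $C$ with $d$ terms behaves as if its elasticity of substitution
were about $\eps^{-1}\log d$.  The reciprocal of a monotone norm of delays has
bounded elasticity in every dimension.

The proof uses one potential.  For an online point $x$ and an offline point
$y$, it is determined by $\Phi(y,y)=0$ and
\[
 \frac{\partial\Phi}{\partial x_i}
 =1-\max\bigl\{(y_i/x_i)^{1-1/\sigma},\,\theta\bigr\}.
\]
The limiting case $\sigma=\infty$, $\theta=0$ is relative entropy.  An exponent
below one and a positive $\theta$ make $\Phi$ Lipschitz in $y$ at all scales.
To repair a violated inequality, we add mass on its covering side and remove
slightly more on its packing side.  The terms that depend on $y$ then have a
favorable sum, and the net loss of mass pays for the move.

\paragraph{Contribution.}
The main results are the logarithmic bound for arbitrary convex bodies
(Theorem~\ref{thm:convex}) and the dimension-free bound behind it
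(Theorem~\ref{thm:chase}).  Theorems~\ref{thm:serve} and~\ref{thm:tables} give
the following serving ratios, for deterministic and randomized algorithms
alike.
\begin{center}
\begin{tabular}{ll}
\toprule
Service model & Competitive ratio\\
\midrule
Fixed routes, any monotone norm of pool and link delays & $\Theta(1)$\\
Routes chosen freely in each round & $\Theta(\sqrt{\log k})$\\
Routing tables that are costly to change & $\Theta(\log k)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Model and main results}

Superscripts denote time.  Quotients and inequalities of vectors are taken
coordinatewise.  Two nonnegative vectors are \emph{within a factor} $\Lambda$
if $x/\Lambda\leq y\leq\Lambda x$.  Lower bounds are against an oblivious
adversary and permit any additive constant that is independent of the
requests.

\subsection{Chasing}

The algorithm starts at a given $x^0\in\R^n_{\geq0}$.  In round $t$ it sees a
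nonempty set $K_t\subseteq\R^n_{\geq0}$, chooses $x^t\geq0$, and pays
$\lVert x^t-x^{t-1}\rVert_1$.  The optimum $\OPT$ is the least movement of a
path with $y^0=x^0$ and $y^t\in K_t$.  The optimum receives no slack.

\begin{theorem}[Arbitrary convex bodies]\label{thm:convex}
Let $n\geq2$ and $0<\eps\leq1$.  There is a deterministic online algorithm
such that, for all nonempty closed convex sets $K_t\subseteq\R^n_{\geq0}$, each
$x^t$ is within a factor $1+\eps$ of some point of $K_t$, and
\[
 \ALG\leq O(\eps^{-2}\log n)\cdot\OPT.
\]
Every randomized algorithm with this feasibility guarantee has ratio
$\Omega(\log n)$.
\end{theorem}

To handle constant terms, we give every vector an extra coordinate with index
$0$.  It equals one for every state of the algorithm and of the optimum.  For
$\sigma\in[2,\infty]$ and a probability vector $w$, put
\[
 \rho=1-1/\sigma\in[1/2,1],\qquad
 M_\rho(s;w)=\Bigl(\sum_i w_is_i^\rho\Bigr)^{1/\rho}.
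\]
A continuous function $C:\R^{n+1}_{\geq0}\to\R_{\geq0}$ has \emph{elasticity at
most $\sigma$} if for every strictly positive $z$ there is a probability vector
$w$ such that
\begin{equation}\label{eq:elastic}
 C(y)\leq C(z)\,M_\rho(y/z;w)\qquad\text{for all }y\geq0.
\end{equation}
We call $w$ a vector of \emph{shares} at $z$.  Such a function is nondecreasing
and homogeneous of degree one.  By the power-mean inequality, the class grows
with $\sigma$.  The basic example is the constant-elasticity-of-substitution
(CES) function $(\sum_i c_iy_i^\rho)^{1/\rho}$ with $c\geq0$~\cite{ACMS}, for
which $w_i\propto c_iz_i^\rho$ gives equality.

A \emph{row} is an inequality $P(y)\leq C(y)$, where $P(y)=\sum_{i\geq0}p_iy_i$
and $p\geq0$.  Its elasticity is that of $C$.  It is \emph{linear} if $C$ is
also a linear form with nonnegative coefficients.  A point $x$ satisfies it
\emph{with slack} $\Lambda$ if $P(x)\leq\Lambda C(x)$.

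\begin{theorem}[Dimension-free chasing]\label{thm:chase}
Let $2\leq\sigma<\infty$ and $0<\eps\leq1$.  Suppose that each $K_t$ is given as
the solution set of a possibly infinite family of rows of elasticity at most
$\sigma$.  There is a deterministic online algorithm that satisfies every
current row with slack $1+\eps$ and has
\[
 \ALG\leq\frac{44}{\eps}\max\Bigl\{\sigma,\ln\frac{16}{\eps}\Bigr\}\cdot\OPT.
\]
Every randomized algorithm has ratio $\Omega(\min\{\sigma,\log n\})$.
\end{theorem}

The case $\sigma=2$ includes packing rows, rows $\sum_jp_jy_j\leq y_i$, and the
covering constraints of geometric programs (Lemma~\ref{lem:examples}).  Both
upper bounds extend to weighted $\ell_1$ norms by rescaling the coordinates.

\subsection{Serving}

There are $m$ resources, such as pools of expert replicas or links with
adjustable capacity.  As in \cite{HLX,DA}, resource $i$ has capacity $1+x_i$,
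and the state lies in
\[
 X_{m,k}=\Bigl\{x\in\Z^m_{\geq0}:\sum_ix_i=k\Bigr\}.
\]
The initial state $x^0$ is given.  In round $t$ the algorithm sees a service
cost $f_t$, chooses $x^t$, and pays $f_t(x^t)+\lVert x^t-x^{t-1}\rVert_1$.
Here $\OPT$ is the least cost of an integral path.  There is no resource
augmentation.

We say that $f_t$ has elasticity at most $\sigma$ if
\[
 f_t(x)=1/C_t(1,\one+x),
\]
where the throughput $C_t$ has elasticity at most $\sigma$ and is positive on
positive vectors.  Rounds with no workload are omitted.  Write
$z=(1,\one+x)$.  A link of fixed capacity $b$ is treated as having capacity
$bz_0$.

\paragraph{Fixed routes.}
Suppose the routes of the tokens are part of the request.  Each pool or link in
use then has a delay $\ell_j/z_{i(j)}$ with $\ell_j>0$.  The service cost may be
any monotone norm of these delays, and the norm may change between rounds.
Examples are the bottleneck of \cite{HLX,DA}, a sum of per-layer bottlenecks,
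and the largest total delay along a route.  These costs have elasticity at most
two.

\paragraph{Free routing.}
Suppose tokens appear at nodes of a directed network and may be sent
fractionally to any pool that hosts their expert.  The service cost is the
minimum, over routings, of the largest ratio of load to capacity on a pool or
link.  We assume that some routing exists.  These costs belong to the class
$\sigma=\infty$.

\begin{theorem}[Serving with congestion and routing]\label{thm:serve}
Let $k\geq1$, $\sigma\in[2,\infty]$, and
$\bar\sigma=\min\{\sigma,\log_2(k+3)\}$.  For every $m$ there is a deterministic
integral algorithm that, on service costs of elasticity at most $\sigma$,
satisfies
\[
 \ALG\leq\max\{1152,\,48\sqrt{\bar\sigma}\}\cdot\OPT+6k.
\]
For some $m\leq k$, every randomized algorithm has ratio
$\Omega(\sqrt{\bar\sigma})$.  When $\sigma=\infty$, the lower bound holds for
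free routing in a fixed directed tree.
\end{theorem}

\paragraph{Routing tables.}
To charge for rerouting, we make the routing tables part of the state.  The
state space $X$ is now a product of blocks $X_{m_j,k_j}$ with $k_j\leq k$.  One
block holds the replicas.  Every other block belongs to a class of tokens,
which is split among its routes in proportion to the entries of $\one+x$ in
that block.  Block sums are fixed, so every load is a linear form in $\one+x$
with nonnegative coefficients.

A continuous convex function $f:\conv X\to\R_{\geq0}$ has \emph{degree}
$\kappa$ if $f(x')\leq\Lambda^\kappa f(x)$ whenever $\one+x'$ and $\one+x$ are
within a factor $\Lambda$.  The largest link congestion, with link speeds given
by the request, has degree one.  The total waiting time
$\sum_i\mathrm{load}_i^2/(1+x_i)$ at the pools is jointly convex in tables and
replicas and has degree three.

\begin{theorem}[Serving with routing tables]\label{thm:tables}
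Fix $\kappa\geq1$.  For convex service costs of degree $\kappa$ on any such
$X$, there is a deterministic integral algorithm with
$\ALG\leq O_\kappa(\log(k+1))\cdot\OPT$.  Every randomized algorithm has ratio
$\Omega(\log k)$, already for link congestion with one table over parallel
links.
\end{theorem}

\paragraph{Interpretation and scope.}
The theorems bound competitive cost, and we make no running-time claim.  The
serving models keep two conventions of \cite{HLX,DA}: every coordinate has one
permanent unit, and movement is measured in $\ell_1$.

\section{Source theorem}

We import one result, and use it only for Theorem~\ref{thm:serve}.

\paragraph{Deterministic simplex rounding \cite{DA}.}
Given $x^0\in X_{m,k}$ and an online sequence $u^1,u^2,\ldots$ in
$\conv X_{m,k}$, a deterministic online rule produces $x^t\in X_{m,k}$ with
\begin{equation}\label{eq:source}
 \one+u^t\leq3(\one+x^t),\qquad
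 \sum_{t\geq1}\lVert x^t-x^{t-1}\rVert_1
 \leq6k+\sum_{t\geq2}\lVert u^t-u^{t-1}\rVert_1.
\end{equation}

\section{Power-mean envelopes}

\begin{lemma}[Comparison of means]\label{lem:means}
For $a_1,\ldots,a_d\geq0$,
\begin{equation}\label{eq:sparse}
 \sum_ia_i\leq\Bigl(\sum_ia_i^\rho\Bigr)^{1/\rho}
 \leq d^{1/(\sigma-1)}\sum_ia_i.
\end{equation}
If $0<a\leq s_i\leq b$ for all $i$, then
\begin{equation}\label{eq:range}
 \sum_iw_is_i\leq b^{1/\sigma}\sum_iw_is_i^\rho
 \leq(b/a)^{1/\sigma}M_\rho(s;w).
\end{equation}
\end{lemma}

\begin{proof}
The first line follows from subadditivity and concavity of $a\mapsto a^\rho$,
since $1/\rho-1=1/(\sigma-1)$.  For the second, use
$s_i=s_i^{1/\sigma}s_i^\rho$ and
$M_\rho^\rho=M_\rho\cdot M_\rho^{-1/\sigma}\leq M_\rho\,a^{-1/\sigma}$.
\end{proof}

\begin{lemma}[Examples]\label{lem:examples}
\leavevmode
\begin{enumerate}
\item Fixed-route service costs have elasticity at most two.
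\item Free-routing service costs satisfy \eqref{eq:elastic} with
$\sigma=\infty$.
\item Let $G(y)=\sum_jg_j\prod_{i\geq1}y_i^{-a_{ji}}$, where $g_j>0$ and each
exponent vector $a_j$ is nonnegative and nonzero.  There is a family of rows of
elasticity at most two, valid on $\{G\leq1\}$, such that every $x$ satisfying
them with slack $\Lambda$ has $G(\Lambda x)\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Here $1/C(y)$ is a monotone norm of $(\ell_j/y_{i(j)})_j$, and $C$ extends
continuously by zero where a resource in use has zero capacity.  At the delay
vector of $z$, the norm has a supporting linear form with nonnegative
coefficients.  Hence there are $b_i\geq0$ with $1/C(y)\geq\sum_ib_i/y_i$ and
with equality at $z$.  Put $w_i=C(z)b_i/z_i$.  Then $C(y)/C(z)$ is at most the
$w$-weighted harmonic mean of $y/z$, which is at most $M_{1/2}(y/z;w)$.

(2) The throughput is the value of a maximum concurrent flow program whose
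capacities are linear in $z$.  By linear programming duality, it is the minimum
of finitely many nonnegative linear forms.  Take the shares of a form that
attains the minimum at $z$.

(3) Discard the variables that do not occur in $G$.  For each positive $b$ with
$G(b)=1$, let $w$ be the probability vector proportional to
$(-b_i\,\partial_iG(b))_i$.  Its entries are positive.  Since $G$ is convex in
$\log y$, the row
\[
 1\leq\prod_i(y_i/b_i)^{w_i}
\]
is valid on $\{G\leq1\}$.  It has elasticity at most two because the geometric
mean is at most $M_{1/2}$.  A point $x$ that satisfies these rows with slack
$\Lambda$ is positive.  Choose $\lambda$ with $G(\lambda x)=1$.  The row for
$b=\lambda x$ gives $\lambda\leq\Lambda$.
\end{proof}

The next lemma turns slack in the rows into closeness to the body.

\begin{lemma}[Separation]\label{lem:separate}
Let $K\subseteq\R^n_{\geq0}$ be nonempty, closed, and convex, and let
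$\Lambda\geq1$.  If $x\geq0$ satisfies with slack $\Lambda$ every linear row
valid on $K$, then $x$ is within a factor $\Lambda$ of a point of $K$.
\end{lemma}

\begin{proof}
Otherwise $K$ can be strictly separated from the compact box
$[x/\Lambda,\Lambda x]$.  Thus there are $a\in\R^n$ and $b\in\R$ with
$\langle a,y\rangle\geq b$ on $K$ and
\[
 \Lambda\langle a^+,x\rangle-\langle a^-,x\rangle/\Lambda<b,
\]
where $a^+$ and $a^-$ are the positive and negative parts.  The row
$\langle a^-,y\rangle+b^+\leq\langle a^+,y\rangle+b^-$ is valid on $K$.  If
$b\geq0$, the display gives
$\langle a^-,x\rangle+b>\Lambda\langle a^+,x\rangle$.  If $b<0$, it gives
$\langle a^-,x\rangle>\Lambda(\langle a^+,x\rangle+b^-)$.  Either conclusion
contradicts the hypothesis.
\end{proof}

\section{A truncated power potential}

Fix $2\leq\sigma<\infty$ and $0<\theta\leq1$.  For $a,b\geq0$, define
\[
 \psi(s)=\max\{s^\rho,\theta\},\qquad
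 \varphi(a,b)=\int_b^a\bigl(1-\psi(b/u)\bigr)\,du,\qquad
 \Phi(x,y)=\sum_{i\geq1}\varphi(x_i,y_i).
\]
The integral converges at $a=0$ because $\rho<1$.

\begin{lemma}[Potential]\label{lem:potential}
The function $\varphi$ is nonnegative, continuous in $a$, and zero when $a=b$.
For $a\geq0$ and $a'>0$,
\begin{equation}\label{eq:convex}
 \varphi(a,b)-\varphi(a',b)\geq(a-a')\bigl(1-\psi(b/a')\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:lip}
 |\Phi(x,y)-\Phi(x,y')|\leq L\lVert y-y'\rVert_1,
 \qquad L=(\sigma-1)\,\theta^{-1/(\sigma-1)}.
\end{equation}
\end{lemma}

\begin{proof}
The integrand is nondecreasing in $u$.  It is nonpositive for $u<b$ and
nonnegative for $u>b$.  This gives all claims up to and including
\eqref{eq:convex}.  For $a,b>0$, differentiate in $b$ and substitute $s=b/u$.
The boundary term vanishes because $\psi(1)=1$, so
\[
 \frac{\partial\varphi}{\partial b}
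 =-\int_b^a\psi'(b/u)\,\frac{du}{u}
 =\int_1^{b/a}\psi'(s)\,\frac{ds}{s}.
\]
Its absolute value is at most
\[
 \int_{\theta^{1/\rho}}^\infty\rho s^{\rho-2}\,ds
 =\frac{\rho}{1-\rho}\,\theta^{-(1-\rho)/\rho}=L.
\]
For $a>0$, dominated convergence gives
$\varphi(a,b)\to(1-\theta)a=\varphi(a,0)$ as $b\to0$, so the Lipschitz bound
extends to $b=0$.  Finally, $\varphi(0,b)=(\sigma-1)b$ and $\sigma-1\leq L$.
\end{proof}

\section{The chasing algorithm}

In this section $\theta=\eps/16$.  The key step is that a violated row provides
a single move that lowers the potential for all feasible points at once.

\begin{lemma}[Local repair]\label{lem:repair}
Let $P\leq C$ be a row of elasticity at most $\sigma$, and let $x$ be a state
with $P(x)>(1+\eps)C(x)$.  There are $\tau>0$ and a state $x'$ with
$\lVert x'-x\rVert_1\leq2\tau$ such that every state $y$ with $P(y)\leq C(y)$
satisfies
\[
 \Phi(x,y)-\Phi(x',y)\geq\eps\tau/8.
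\]
\end{lemma}

\begin{proof}
Scale the row so that $P(x)=1$.  By continuity, there is a strictly positive
$z\geq x$ with $(1+\eps)C(z)<1$.  The right side of \eqref{eq:elastic} at $z$ is
a CES function $(\sum_ic_iy_i^\rho)^{1/\rho}$.  It dominates $C$, and its value
at $x$ is at most $C(z)$.  Hence every $y$ in the statement satisfies
\begin{equation}\label{eq:valid}
 P(y)^\rho\leq\sum_ic_iy_i^\rho,
\end{equation}
whereas
\[
 A:=\sum_ic_ix_i^\rho<(1+\eps)^{-\rho}\leq(1+\eps)^{-1/2}\leq1-\eps/4.
\]

For $\tau>0$ and $i\geq0$, define
\[
 D_i=(1-\theta)\tau p_ix_i,\qquad
 U_i=\begin{cases}
  \tau c_ix_i^\rho,&x_i>0,\\
  (\tau c_i)^\sigma,&x_i=0.
 \end{cases}
\]
Put $x'_i=x_i+U_i-D_i$ for $i\geq1$, and $x'_0=1$.  We let $\tau\to0$.  All
$o(\cdot)$ terms below are independent of $y$.  We have
\begin{equation}\label{eq:mass}
 \sum_iD_i=(1-\theta)\tau,\qquad\sum_iU_i=A\tau+o(\tau),
\end{equation}
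and $x'_i=(1+o(1))x_i$ whenever $x_i>0$.  For small $\tau$, therefore,
$x'\geq0$ and $\lVert x'-x\rVert_1\leq2\tau$.

A coordinate with $x'_i=0$ has $x_i=c_i=U_i=D_i=0$, and we omit it.  For the
others write $\psi_i=\psi(y_i/x'_i)$.  By \eqref{eq:convex},
\begin{equation}\label{eq:drop}
 \Phi(x,y)-\Phi(x',y)\geq\sum_{i\geq0}(D_i-U_i)(1-\psi_i).
\end{equation}
The term $i=0$ may be included because $\psi_0=1$.

If $x_i=0$, then $x'_i=U_i$ and
$U_i(y_i/x'_i)^\rho=U_i^{1/\sigma}y_i^\rho=\tau c_iy_i^\rho$.  If $x_i>0$, then
$U_i(y_i/x'_i)^\rho=(1+o(1))\tau c_iy_i^\rho$.  Using \eqref{eq:valid},
\[
 \sum_iU_i\psi_i\geq(1-o(1))\,\tau P(y)^\rho.
\]
The numbers $p_ix_i$ sum to one, so Jensen's inequality gives
$\sum_{i:x_i>0}p_ix_i(y_i/x_i)^\rho\leq P(y)^\rho$.  Since
$\psi(s)\leq\theta+s^\rho$,
\[
 \sum_iD_i\psi_i\leq(1-\theta)\tau\bigl(\theta+(1+o(1))P(y)^\rho\bigr).
\]
Substituting these two bounds and \eqref{eq:mass} into \eqref{eq:drop} yields
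\[
 \Phi(x,y)-\Phi(x',y)
 \geq\tau\bigl((1-\theta)^2-A-o(1)\bigr)
   +\tau\bigl(\theta-o(1)\bigr)P(y)^\rho.
\]
We have $(1-\theta)^2-A>\eps/8$.  For small $\tau$, the first term is thus at
least $\eps\tau/8$ and the second is nonnegative.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:chase}]
Put $H=\max\{\sigma,\ln(16/\eps)\}$.  The rows also have elasticity at most
$1+H$, and we use the potential with that parameter.  Then $L\leq eH$.

In round $t$, let $\mathcal A_t$ be the set of states $x$ such that
\begin{equation}\label{eq:admissible}
 \Phi(x,y)+\frac{\eps}{16}\lVert x-x^{t-1}\rVert_1\leq\Phi(x^{t-1},y)
 \qquad\text{for all }y\in K_t.
\end{equation}
This set is closed and contains $x^{t-1}$.  It is bounded because $K_t$ is
nonempty and $\Phi\geq0$.  The algorithm fixes any $y^\circ\in K_t$ and takes
for $x^t$ a minimizer of $\Phi(\cdot,y^\circ)$ on $\mathcal A_t$.

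Suppose $x^t$ fails some current row by more than the slack $1+\eps$.  Let $x'$
be the state supplied by Lemma~\ref{lem:repair}.  For every $y\in K_t$, the
potential falls by at least
$\eps\tau/8\geq(\eps/16)\lVert x'-x^t\rVert_1$.  The triangle inequality gives
$x'\in\mathcal A_t$.  Since $\Phi(x',y^\circ)<\Phi(x^t,y^\circ)$, this
contradicts the choice of $x^t$.

Now let $(y^t)$ be a feasible offline path.  By \eqref{eq:admissible} and
\eqref{eq:lip},
\[
 \frac{\eps}{16}\lVert x^t-x^{t-1}\rVert_1
 \leq\Phi(x^{t-1},y^{t-1})-\Phi(x^t,y^t)+L\lVert y^t-y^{t-1}\rVert_1.
\]
The potential starts at zero and stays nonnegative.  Summing gives the ratio
$16eH/\eps\leq44H/\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:convex}]
Put $d=n+1$ and $\sigma=2+4\eps^{-1}\ln d$.  Then
$d^{1/(\sigma-1)}\leq e^{\eps/4}\leq1+\eps/3$.  Replace every linear row
$P(y)\leq\sum_ic_iy_i$ valid on $K_t$ by
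\[
 P(y)\leq\Bigl(\sum_i(c_iy_i)^\rho\Bigr)^{1/\rho}.
\]
By \eqref{eq:sparse}, the new rows are valid on $K_t$, so the optimum does not
increase.  Apply Theorem~\ref{thm:chase} to them with slack $1+\eps/3$.  Its
ratio is $O(\eps^{-2}\log n)$.  By \eqref{eq:sparse} again, $x^t$ satisfies
every original row with slack $(1+\eps/3)^2\leq1+\eps$.
Lemma~\ref{lem:separate} finishes the proof.
\end{proof}

Suppose one only asks for slack $1+\eps$ in a given system of linear rows, each
with at most $d$ terms on its covering side.  The same argument then gives the
ratio $O(\eps^{-2}\log d+\eps^{-1}\log(2/\eps))$, independent of $n$.

\section{Serving by balanced steps}

We now prove the upper bound in Theorem~\ref{thm:serve}.  The square root
arises from comparing the algorithm with the optimum scaled down by a factor
$\alpha$.  Scaling divides the movement of the optimum by $\alpha$ and
multiplies its service cost by $\alpha$.  Only the movement is charged the
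Lipschitz constant of the potential.

\paragraph{Step rule.}
The fractional state is $u\in\conv X_{m,k}$, initially $x^0$.  Let
$z=(1,\one+u)$, and let $w$ be shares of $C_t$ at $z$.  A step of length
$\tau\in(0,1]$ sets
\[
 u'_i=u_i+\tau\Bigl(w_i-(1-w_0)\frac{u_i}{k}\Bigr),\qquad1\leq i\leq m.
\]
It preserves nonnegativity and total mass, and it moves at most $2\tau$.  Put
$z'=(1,\one+u')$.  Since $w_i\leq1\leq z_i$ and
$u_i/k\leq\min\{1,u_i\}\leq z_i/2$,
\begin{equation}\label{eq:double}
 z/2\leq z'\leq2z.
\end{equation}

\paragraph{Stopping rule.}
In round $t$, let $q$ be the total length of the steps taken so far in that
round.  While $f_t(u)>q+1$, take a step of length one.  This loop ends because
$f_t\leq1/C_t(1,\one)$.  Then, if $f_t(u)>q$, take one last step of length
$f_t(u)-q$.  Let $u^t$ and $q_t$ be the final values.

When the loop ends, $f_t(u)\leq q_t$.  By \eqref{eq:double}, the last step at
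most doubles the service cost.  Hence
\begin{equation}\label{eq:clock}
 f_t(u^t)\leq2q_t,\qquad\lVert u^t-u^{t-1}\rVert_1\leq2q_t.
\end{equation}
Also, the value of $q$ at the end of any step is at most the value of $f_t(u)$
at its start.

\subsection{Comparison with the optimum}

Let $(o^t)$ be an optimal integral path with $o^0=x^0$.  Fix $\alpha\geq4$ and
put $y^t=(1,\one+o^t)/\alpha$.  These vectors serve only in the analysis, and
their zeroth coordinate is $1/\alpha$.  Use the potential with parameters
$\bar\sigma$ and $\theta=1$, and write $\bar\rho=1-1/\bar\sigma$.  Then
$L\leq\bar\sigma$, and $\varphi(a,b)=0$ whenever $a\geq b$.

\begin{lemma}[Step charge]\label{lem:step}
A step of length $\tau$ in round $t$ raises $\Phi(z,y^t)$ by at most $\tau$.  If
it starts at a point with $f_t(u)>18\alpha f_t(o^t)$, it lowers
$\Phi(z,y^t)$ by at least $\tau$.
\end{lemma}

\begin{proof}
Write $y=y^t$, $o=o^t$, and $g_i=\max\{0,(y_i/z'_i)^{\bar\rho}-1\}$.  Note that
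$g_0=0$.  By \eqref{eq:convex},
\[
 \Phi(z,y)-\Phi(z',y)
 \geq\tau\sum_{i\geq0}w_ig_i-\frac{\tau}{k}\sum_{i\geq1}u_ig_i.
\]
If $g_i>0$, then $y_i>z'_i\geq1$.  In that case $o_i\geq1$, so
$y_i\leq2o_i/\alpha$, and
\[
 u_ig_i\leq u_i\,y_i/z'_i\leq2y_i\leq4o_i/\alpha\leq o_i.
\]
The subtracted term is therefore at most $\tau$.  This proves the first claim.

For the second claim it suffices to show $\sum_iw_ig_i\geq2$.  Put $s=y/z$.  By
homogeneity and \eqref{eq:elastic},
\[
 M_\rho(s;w)\geq\frac{C_t(y)}{C_t(z)}=\frac{f_t(u)}{\alpha f_t(o)}>18.
\]
If $\bar\sigma=\sigma$, then \eqref{eq:double} gives
$\sum_iw_i(y_i/z'_i)^{\bar\rho}\geq9^{\bar\rho}\geq3$.  Otherwise
$\bar\sigma=\log_2(k+3)$.  Then $\sum_iw_is_i>18$ and $s_i\leq k+1$, so
\eqref{eq:range} gives $\sum_iw_is_i^{\bar\rho}\geq9$.  By \eqref{eq:double},
$\sum_iw_i(y_i/z'_i)^{\bar\rho}\geq9/2$.  In both cases $\sum_iw_ig_i\geq2$.
\end{proof}

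\subsection{Composition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:serve}]
A step that starts with $f_t(u)\leq18\alpha f_t(o^t)$ ends with
$q\leq18\alpha f_t(o^t)$.  Such steps therefore have total length at most
$18\alpha f_t(o^t)$ in round $t$.  With $z^t=(1,\one+u^t)$,
Lemma~\ref{lem:step} gives
\[
 q_t\leq\Phi(z^{t-1},y^t)-\Phi(z^t,y^t)+36\alpha f_t(o^t).
\]
The initial potential is zero because $y^0\leq z^0$.  Summing and using
\eqref{eq:lip},
\[
 \sum_tq_t\leq\frac{\bar\sigma}{\alpha}\sum_t\lVert o^t-o^{t-1}\rVert_1
 +36\alpha\sum_tf_t(o^t).
\]
For $\alpha=\max\{4,\sqrt{\bar\sigma}/6\}$, the right side is at most
$\max\{144,6\sqrt{\bar\sigma}\}\cdot\OPT$.

Round the path $(u^t)$ by \eqref{eq:source}.  Since $C_t$ is nondecreasing and
homogeneous, $f_t(x^t)\leq3f_t(u^t)$.  By \eqref{eq:clock}, the integral cost is
at most $8\sum_tq_t+6k$.
\end{proof}

\section{Routing tables}

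For Theorem~\ref{thm:tables}, a coordinate can be too large as well as too
small, and we need the chaser for bodies that are not positive.  Let $m$ be the
total number of coordinates and put $Q=[1,k+1]^m$.

\begin{lemma}[Bounded range]\label{lem:bounded}
Nonempty closed convex subsets of $Q\times\R_{\geq0}$ can be chased
deterministically within a factor $8$ at ratio $88\log_2(2k+2)$.  The first $m$
coordinates of the chaser lie in $Q'=[1/2,2k+2]^m$.
\end{lemma}

\begin{proof}
Take $\sigma=2\log_2(2k+2)\geq4$ and write points as $(z,h)$.  Consider a valid
linear row $P(z,h)\leq C(z)+ch$, where $C$ includes the constant term.  For
$a\in Q'$, let $w$ be the shares of the linear form $C$ at $a$, so that
$C(z)=C(a)\sum_iw_iz_i/a_i$.  Put
\[
 C_a(z)=2C(a)\,M_\rho(z/a;w).
\]
For $z\in Q$, all ratios $z_i/a_i$ lie in $[1/(2k+2),2k+2]$.  Hence
$C(z)\leq C_a(z)$ by \eqref{eq:range}, and the CES row
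\[
 P(z,h)\leq\bigl(C_a(z)^\rho+(ch)^\rho\bigr)^{1/\rho}
\]
is valid on the body.

Give all these rows, and the rows $1\leq z_i\leq k+1$, to
Theorem~\ref{thm:chase} with $\eps=1$.  The ratio is $44\sigma$, and the output
has $z\in Q'$.  Taking $a=z$ and using \eqref{eq:sparse} with two terms gives
\[
 P(z,h)\leq2\cdot2\bigl(2C(z)+ch\bigr)\leq8\bigl(C(z)+ch\bigr).
\]
Now apply Lemma~\ref{lem:separate}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tables}]
We use the event/reset device of \cite{DA}.  Start the chaser of
Lemma~\ref{lem:bounded} at $(\one+x^0,0)$.  In round $t$, present
\[
 \{(\one+u,h):u\in\conv X,\ h\geq f_t(u)\}
 \qquad\text{and then}\qquad Q\times\{0\}.
\]
An optimal path $(o^t)$ lifts to the points $(\one+o^t,f_t(o^t))$ and
$(\one+o^t,0)$, with movement at most $2\OPT$.  The total movement $W$ of the
chaser is therefore $O(\log(k+1))\cdot\OPT$.

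Let $(z^t,h^t)$ be its response to the first body.  Its height is exactly zero
after the second, so $2\sum_th^t\leq W$.  There is a point $u^t\in\conv X$ such
that $\one+u^t$ is within a factor $8$ of $z^t$ and $f_t(u^t)\leq8h^t$.

It remains to round with two-sided distortion.  Maintain integers $\nu_i$,
initially $1+x^0_i$.  While $|z^t_i-\nu_i|\geq1$, move $\nu_i$ one unit toward
$z^t_i$.  Each such move lowers $\lVert z^t-\nu\rVert_1$ by one, so there are at
most $W$ moves in total.  Since $z^t_i\geq1/2$, we always have $\nu_i\geq1$, and
the updated $\nu$ is within a factor two of $z^t$.  Define integer intervals
\[
 I_i=\bigl[\max\{1,\lfloor\nu_i/16\rfloor\},\ 16\nu_i\bigr].
\]
Then $1+u^t_i\in I_i$, and the endpoints of $I_i$ have ratio at most $512$.

Repair the integral state $x$ as follows.  Suppose $1+x_i$ is below $I_i$.
Because $x$ and $u^t$ have equal block sums, some $j$ in the same block has
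$1+x_j$ above the lower endpoint of $I_j$.  Transfer a unit from $j$ to $i$.
Treat a coordinate above its interval symmetrically.  Every transfer lowers
$V=\sum_i\operatorname{dist}(1+x_i,I_i)$ by at least one.  Continue until $V=0$,
and call the result $x^t$.

Initially $V=0$, and a unit move of $\nu$ raises $V$ by at most $16$.  Thus the
integral movement is at most $32W$.  The vectors $\one+x^t$ and $\one+u^t$ are
within a factor $512$, so
\[
 \sum_tf_t(x^t)\leq512^\kappa\sum_t8h^t\leq4\cdot512^\kappa W.\qedhere
\]
\end{proof}

\section{Lower bounds}

All four bounds use the nested halving construction familiar from online set
cover~\cite{AAABN}.  Identify $2^D$ coordinates with the leaves of a complete
binary tree of depth $D$.  In each phase, draw a uniformly random leaf $\ell$,
independently of the past.  Let $S_j$ be the set of leaves below its ancestor
at depth $j$.  Given the history through $S_{j-1}$, the set $S_j$ is equally
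likely to be either half of $S_{j-1}$.

In each case we bound the expected cost of any online algorithm in a phase from
below, and the offline cost in a phase from above.  Repeating phases makes
additive constants negligible.  The ratio is always at least one, which covers
bounded $D$.

\paragraph{Theorems~\ref{thm:convex} and~\ref{thm:chase}.}
Let $D=\lfloor\min\{\sigma-1,\log_2n\}\rfloor$ and start at the origin.  For
$j=0,\ldots,D$, present the rows
\[
 y_i\leq0\quad(i\geq1,\ i\notin S_j),\qquad
 1\leq\Bigl(\sum_{i\in S_j}y_i^\rho\Bigr)^{1/\rho}.
\]
The unit vector at $\ell$ satisfies all of them, so the offline cost is at most
two per phase.  A point that satisfies them with slack two vanishes outside
$S_j$ and, by \eqref{eq:sparse}, has mass at least $1/4$.  In each round
$j\geq1$, the algorithm must remove half of its mass in expectation.  The ratio
is at least $D/16$.

For Theorem~\ref{thm:convex}, take $\sigma=\infty$.  The rows define a convex
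set, and any point within a factor two of that set satisfies them with slack
two.

\paragraph{Theorem~\ref{thm:serve}.}
Let $D=\lfloor\min\{\sigma,\log_2k\}\rfloor\geq1$, $m=2^D$, and $R=k^2/D$.  For
$j=1,\ldots,D$, present
\[
 f_j(x)=R\Bigl(\sum_{i\in S_j}(1+x_i)^\rho\Bigr)^{-1/\rho}.
\]
This cost has elasticity at most $\sigma$.  For $\sigma=\infty$ it is a
free-routing cost: orient the tree away from the root, put a pool at each leaf,
give the links unlimited capacity, and inject workload $R$ at the ancestor of
$\ell$ at depth $j$.

Placing all $k$ replicas at $\ell$ costs at most $2k+DR/k=3k$ per phase.  Write
$Z_j(x)=\sum_{i\in S_j}(1+x_i)$.  Let $x^j$ be the online state after round $j$
of the phase, and put $A_j=Z_j(x^j)$.  In particular, $A_0=m+k\leq2k$.  For
$j\geq1$ we have $|S_j|\leq2^{\sigma-1}$, so \eqref{eq:sparse} gives
$f_j(x^j)\geq R/(2A_j)$.  The movement in round $j$ is at least
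$A_j-Z_j(x^{j-1})$, whose expectation is $\E A_j-\frac12\E A_{j-1}$.  The
expected cost of the phase is therefore at least
\[
 \sum_{j=1}^D\E\Bigl[\frac{A_j}{2}+\frac{R}{2A_j}\Bigr]-\frac{A_0}{2}
 \geq D\sqrt R-k=k(\sqrt D-1).
\]
The ratio is at least $(\sqrt D-1)/3$.

\paragraph{Theorem~\ref{thm:tables}.}
Let $D=\lfloor\frac12\log_2k\rfloor$ and $m=2^D$.  Use one table with budget $k$
over $m$ parallel links.  For $j=1,\ldots,D$, give the links in $S_j$ unlimited
speed and slow down the others, so that
\[
 f_j(x)=m\max_{i\notin S_j}(1+x_i).
\]
This cost is convex of degree one.  Placing all entries on $\ell$ costs at most
$2k+mD\leq3k$ per phase.  Write $x(S)=\sum_{i\in S}x_i$.  In round $j$, the
algorithm pays at least $k-x^j(S_j)$ for service and at least
$x^j(S_j)-x^{j-1}(S_j)$ for movement.  The sum has expectation at least $k/2$.
The ratio is at least $D/6$.  This completes the proofs of all four theorems.

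\section{Relation to earlier work and open directions}

Friedman and Linial introduced convex body chasing~\cite{FL}.  Algorithms with
ratio linear in the dimension are due to Argue, Gupta, Guruganesh, and
Tang~\cite{AGGT} and, for every norm, to Sellke~\cite{Sel}.  The ratio in
$\ell_1^n$ is $\Omega(\sqrt n)$~\cite{BKLLS}.

The closest predecessor of Theorems~\ref{thm:convex} and~\ref{thm:chase} is
\cite{BBLS}, which treats linear rows in which one side is constant.  On that
class its dependence on $\eps$ is better than ours.  Buchbinder, Levin, and Yang
develop the same approach for dynamic clustering~\cite{BLY}.  Buchbinder, Chen,
and Naor use entropic regularization for covering and precedence
constraints~\cite{BCN}, and entropic tracking of a moving comparator goes back
at least to Herbster and Warmuth~\cite{HW}.  A direct entropic analysis of
general rows pays the logarithm of the range of the coordinates.  Our chasing
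bounds have no such term.

Several ingredients are adapted from earlier work.  Without truncation, $\Phi$
is a multiple of a classical power divergence~\cite{CR}.  The stopping rule for
serving follows online balanced descent~\cite{CGW}.  As reported in \cite{DA},
Vergeres used balanced descent to obtain a constant fractional ratio for the
bottleneck cost.  The event/reset device and the use of hysteresis for
deterministic rounding follow \cite{DA}.

Three questions remain.  The first is whether the factor $\eps^{-2}$ in
Theorem~\ref{thm:convex} can be lowered to $\eps^{-1}$, up to logarithms, as for
positive bodies.  The second is whether the choice in \eqref{eq:admissible} can
be replaced by a polynomial-time rule with a separation oracle.  The third
concerns the bottleneck pool latency when replicas and routing tables both have
movement costs.  That latency is quasiconvex but not convex, so it lies outside
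Theorem~\ref{thm:tables}.

\end{document}
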